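# ON CENTROIDS, ELLIPSOIDS AND P-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cottle and von Randow showed that the complementary cones of a nondegenerate Q-matrix cut from the unit ball sectors whose centroids surround the origin. We determine the star bodies that can replace the ball in this statement. For $n=2$ they are all the bodies with centroid at the origin. For $n\ge3$ they are only the ellipsoids centered at the origin. We also show that, for $n\ge 3$, a nondegenerate matrix is a P-matrix if and only if the convex hull of its sector centroids contains the origin for every star body with centroid at the origin.

## 1. Background

How much does the centroid test for Q-matrices depend on the shape of the body in which the centroids are taken?

A real $n\times n$ matrix $M$ is a *Q-matrix* if the linear complementarity problem

$$w-Mz=q,\qquad w\ge0,\quad z\ge0,\qquad \langle w,z\rangle=0$$

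is solvable for each $q$ in Euclidean space $E_n$. It is a *P-matrix* if all its principal minors are positive.

We use the geometric language of Kelly and Watson [8] and of Cottle and von Randow [3]. Given $n\times n$ matrices $A$ and $B$, let $\operatorname{comp}[A,B]$ consist of the $2^n$ matrices $C$ with columns $C_i\in\{A_i,B_i\}$. Different selections are counted separately even if some columns coincide. The columns of $C$ generate the *complementary cone* $\operatorname{pos}C$.

*Throughout the paper $[A,B]$ is nondegenerate*, meaning that every such $C$ is nonsingular, and $M$ denotes $-A^{-1}B$. We call $[A,B]$ a Q-matrix or a P-matrix when $M$ is one. Thus $[A,B]$ is a Q-matrix exactly when its complementary cones cover $E_n$. Two classical facts will be needed.

1° The complementary cones of a P-matrix cover $E_n$ and have pairwise disjoint interiors (Samelson, Thrall and Wesler [12]).

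2° A nonnegative matrix with positive diagonal is a Q-matrix (Murty [10]).

A *star body* is a set

$$K=\{r\theta:\ \theta\in S^{n-1},\ 0\le r\le\rho(\theta)\}$$

with $\rho$ positive and continuous. Every convex body with $0$ in its interior is an example. We call $K$ *balanced* if its centroid is $0$. Put

$$X_K[A,B]=\operatorname{conv}\{\text{centroid of }K\cap\operatorname{pos}C:\ C\in\operatorname{comp}[A,B]\}.$$

When $K$ is the unit ball, the main result of [3] is that

$$[A,B]\text{ is a Q-matrix}\quad\Longrightarrow\quad 0\in\operatorname{int}X_K[A,B]. \tag{1}$$

It is also shown there that the converse holds for $n=2$ but not in general.

The complementarity problem itself singles out no particular body, and for computation a cube or a cross-polytope would be more convenient than a ball. If the cones do not overlap, any balanced $K$ gives $0\in X_K[A,B]$, because the centroid of a body is an average of the centroids of its parts. The cones of a Q-matrix may overlap, however. This leads to two questions.

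**Question 1.** For which star bodies $K$ is (1) valid?

**Question 2.** For which $[A,B]$ is $0\in X_K[A,B]$ true for every balanced $K$?

In Section 2 we show that for $n=2$ the answer to Question 1 is "all balanced bodies." In Section 3 we show that for $n\ge3$ it is "only ellipsoids centered at $0$." For any other body there is a counterexample in which all entries of $M$ are positive. In Section 4 we show that for $n\ge3$ the answer to Question 2 is "exactly the P-matrices."

We have not found either question in the literature. Later work on the covering problem, such as that of Ghorbal and Kozaily [5], studies the cones locally near their generators. The closest characterizations of ellipsoids known to us start from exact identities. Meyer and Reisner [9] assume that the centroids of parallel sections are collinear, and Eaton [4] characterizes spherical distributions by the vanishing of certain conditional means. Our hypothesis is only a convex hull condition on $2^n$ sectors at a time. The main work is to extract an identity from it, after which a theorem of Kakutani [7] applies.

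It is easier to work with moments than with centroids. Set

$$f(\theta)=\frac{\rho(\theta)^{n+1}}{n+1},\qquad \varphi(r\theta)=\frac{e^{-r/\rho(\theta)}}{(n+1)!}.$$

By polar coordinates, the *moment* of a cone $D$ has the three expressions

$$m(D)=\int_{K\cap D}x\,dx=\int_{S^{n-1}\cap D}\theta f(\theta)\,d\theta=\int_D x\,\varphi(x)\,dx. \tag{2}$$

We write $m(C)$ for $m(\operatorname{pos}C)$. Each centroid is a positive multiple of the corresponding moment, so

$$0\notin X_K[A,B]\iff \text{some } d \text{ satisfies }\langle d,m(C)\rangle<0\text{ for all }C. \tag{3}$$

Likewise, $0\notin\operatorname{int}X_K[A,B]$ if and only if the weak inequalities hold for some $d\ne0$. The body is balanced exactly when $m(E_n)=0$.

Every positive continuous $f$ arises from a star body. In particular, our setting includes a ball with any positive continuous mass density $\delta$, for which $f(\theta)=\int_0^1\delta(r\theta)r^n\,dr$.

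Finally, call a function $h$ *admissible* if it is continuous and $|h(x)|\le ae^{-b\|x\|}$ for some $a,b>0$. Integrating out some of the variables preserves admissibility. Say that $h$ is *negative on* $[A,B]$ if

$$\int_{\operatorname{pos}C}h<0\qquad\text{for every }C\in\operatorname{comp}[A,B].$$

The right side of (3) says that $\langle d,x\rangle\varphi(x)$ is negative on $[A,B]$.

## 2. The case $n=2$

With Section 3 in mind, we work with an arbitrary positive admissible function $g$ on $E_2$.

**Lemma 1.** Suppose $b=\int y\,g(y)\,dy\neq0$. Then there are $e\in E_2$ and a P-matrix $[A,B]$ with $M\ge0$ such that $\langle e,y\rangle g(y)$ is negative on $[A,B]$.

*Proof.* Let $b^+$ and $b^-$ be the integrals of $yg(y)$ over the two half-planes bounded by the line $\mathbb Rb$. Neither vector lies on that line, and their sum is $b$. They are therefore linearly independent, and we may choose $e$ with $\langle e,b^\pm\rangle<0$.

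By continuity, each half-plane contains a ray dividing its integral of $\langle e,y\rangle g(y)$ into equal parts. Let $A_2$ and $B_2$ generate these two rays, and put $A_1=-B_1=\pm b$. All four integrals are then negative. The matrix $M$ is upper triangular with positive diagonal, and one choice of the sign makes its upper right entry nonnegative. □

Now suppose that $\int yg(y)\,dy=0$. Write $u(\theta)=(\cos\theta,\sin\theta)$ and

$$\gamma(\theta)=\int_0^\theta\!\!\int_0^\infty t^2g(tu(\psi))\,u(\psi)\,dt\,d\psi .$$

The curve $\gamma$ is continuously differentiable and $2\pi$-periodic. Its increment along an arc is the integral of $yg(y)$ over the corresponding sector.

Since $\gamma'(\theta)$ is a positive multiple of $u(\theta)$, for $e\neq0$ the function $\langle e,\gamma\rangle$ has exactly two critical points on the circle, a maximum and a minimum. This has two consequences.

(i) The function takes no value three times.

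(ii) Given two distinct points of the circle, it exceeds the smaller of its values at those points throughout at least one of the two open arcs joining them.

For (ii), take an open arc that does not contain the minimum point.

**Theorem 1.** Let $K$ be a star body in $E_2$. If $K$ is balanced, then $0\in\operatorname{int}X_K[A,B]$ for every nondegenerate Q-matrix $[A,B]$. If $K$ is not balanced, then $0\notin X_K[A,B]$ for some P-matrix $[A,B]$.

*Proof.* Take $g=\varphi$. The second assertion follows from Lemma 1 and (3).

For the first, suppose $d\ne0$ and $\langle d,m(C)\rangle\le0$ for all $C$, and put $F=\langle d,\gamma\rangle$. Traverse the four complementary arcs in the order $A_1,A_2,B_1,B_2,A_1$, or in the reverse order, so that at least two run counterclockwise. Each has length in $(0,\pi)$, so their signed lengths add up to $0$ or $2\pi$.

If the sum is $0$, the polar angle ranges over an interval no longer than the total clockwise length. That length is less than $2\pi$, so the circle is not covered. Hence the sum is $2\pi$, and three or four arcs run counterclockwise.

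If there are four, the increments of $F$ along them are nonpositive and add up to zero. Then $F$ takes one value four times, contrary to (i).

If there are three, their successive endpoints $\theta_0<\theta_1<\theta_2<\theta_3$ satisfy

$$F(\theta_0)\ge F(\theta_1)\ge F(\theta_2)\ge F(\theta_3),\qquad \theta_0<\theta_3-2\pi<\theta_1<\theta_2<\theta_0+2\pi .$$

This contradicts (ii) for the points $\theta_0$ and $\theta_1$. □

## 3. Determination of the bodies in the general case

The plan is to project a body in $E_n$ onto a plane, find a counterexample there, and lift it back. Projection introduces an extra term $h$ beside $\langle e,y\rangle g(y)$. Our first lemma says that this term produces a counterexample unless it has a very special form.

**Lemma 2.** Let $g$ and $h$ be admissible on $E_2$, with $g>0$, $\int yg(y)\,dy=0$ and $\int h=0$. Suppose that no function $h(y)+\langle e,y\rangle g(y)$, $e\in E_2$, is negative on any $[A,B]$ with $M\ge0$. Then there is a vector $b\in E_2$ such that

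$$\int_Dh(y)\,dy=\int_D\langle b,y\rangle g(y)\,dy\qquad\text{for every sector }D. \tag{4}$$

*Proof.* Let $\gamma$ be as in Section 2, and put

$$\zeta(\theta)=\int_0^\theta\!\!\int_0^\infty t\,h(tu(\psi))\,dt\,d\psi.$$

This function is also continuously differentiable and $2\pi$-periodic. We must show that $\zeta$ is an affine function of $\gamma$.

By (i), the images under $\gamma$ of three distinct points of the circle are affinely independent. Hence there is a unique $e$, depending continuously on the three points, such that $F=\zeta+\langle e,\gamma\rangle$ has the same value at all three. We claim that

$$F'\ge0\text{ at each of the three points} \tag{5}$$

whenever they divide the circle into arcs shorter than $\pi$.

Otherwise, label the points $\theta_0<\theta_1<\theta_2<\theta_0+2\pi$ so that $F'(\theta_0)<0$. For small $\delta>0$ take

$$A_1=u(\theta_1),\quad A_2=u(\theta_2),\quad B_1=u(\theta_0+\delta),\quad B_2=u(\theta_0-\delta).$$

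Since $-u(\theta_0)$ is interior to $\operatorname{pos}A$, all entries of $M$ are positive. The complementary arcs are

$$[\theta_1,\theta_2],\qquad[\theta_0-\delta,\theta_1],\qquad[\theta_2,\theta_0+2\pi+\delta],\qquad[\theta_0-\delta,\theta_0+\delta],$$

and all have length in $(0,\pi)$. The increment of $F$ is zero along the first and negative along the other three. Subtracting from $e$ a small positive multiple of $\gamma(\theta_2)-\gamma(\theta_1)$ makes all four increments negative. This contradicts the hypothesis and proves the claim.

By continuity, (5) also holds for each triple $\{0,\theta,\pi\}$ of distinct points. Let $\ell$ be a nonconstant affine function of $\gamma$ that vanishes at $0$ and $\pi$. By (i) it has no other zero. By Rolle's theorem its two critical points lie in $(0,\pi)$ and $(\pi,2\pi)$. After a change of sign if necessary,

$$\ell'(0)>0>\ell'(\pi),\qquad \ell>0\text{ on }(0,\pi),\qquad \ell<0\text{ on }(\pi,2\pi).$$

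Subtract an affine function of $\gamma$ from $\zeta$ to obtain a function $\zeta_0$ vanishing at $0$ and $\pi$. Then $s=\zeta_0/\ell$ extends continuously to the whole circle. For the triple $\{0,\theta,\pi\}$, the function $F$ differs by a constant from $\zeta_0-s(\theta)\ell$. Applying (5) at $\theta$ and at $0$ gives

$$\ell(\theta)s'(\theta)\ge0,\qquad \ell'(0)\bigl(s(0)-s(\theta)\bigr)\ge0.$$

By the first inequality, $s$ is nondecreasing on $[0,\pi]$ and nonincreasing on $[\pi,2\pi]$, so $s\ge s(0)$. By the second, $s\le s(0)$. Thus $s$ is constant, and $\zeta$ is an affine function of $\gamma$. □

The next lemma raises the dimension by one. Half of the new cones nearly fill the cylinders over the old ones, and the other half cluster along a single ray.

**Lemma 3.** Let $h(y,t)$ be admissible on $E_k\times\mathbb R$. Suppose that $\bar h(y)=\int h(y,t)\,dt$ is negative on $[A,B]$, where $M\geq 0$, and that

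$$\int_0^\infty h(0,t)\,t^k\,dt<0. \tag{6}$$

Then $h$ is negative on some $[A',B']$ of order $k+1$ with $M'\ge0$. If $M$ is a P-matrix, so is $M'$.

*Proof.* For $\varepsilon>0$ put

$$A_i'=(\varepsilon A_i,1),\quad B_i'=(\varepsilon B_i,1)\quad(i\le k),\qquad A'_{k+1}=(0,-1),\quad B'_{k+1}=(0,1).$$

With $\mathbf 1$ denoting a row of ones,

$$M'=\begin{pmatrix}M&0\\ \mathbf 1+\mathbf 1M&1\end{pmatrix}.$$

So $M'\ge0$, and each principal minor of $M'$ is $1$ or a principal minor of $M$.

Fix $C\in\operatorname{comp}[A,B]$, and let $\sigma(y)$ be the sum of the coordinates of $C^{-1}y$. The two new cones belonging to $C$ are

$$\{(y,t):y\in\operatorname{pos}C,\ t\le\sigma(y)/\varepsilon\}\quad\text{and}\quad\{(y,t):y\in\operatorname{pos}C,\ t\ge\sigma(y)/\varepsilon\}.$$

As $\varepsilon\to0$, the integral of $h$ over the first tends to $\int_{\operatorname{pos}C}\bar h<0$. With $\Delta=\{z\in\operatorname{pos}C:\sigma(z)\le1\}$, the integral over the second is

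$$\varepsilon^k\int_0^\infty\!\!\int_\Delta h(\varepsilon tz,t)\,t^k\,dz\,dt.$$

By dominated convergence, the double integral tends to the volume of $\Delta$ times the left side of (6). Hence all $2^{k+1}$ integrals are negative for small $\varepsilon$. □

Now let $n\ge3$, and let $L$ be a two-dimensional subspace of $E_n$. For $y\in L$ and $a\in L^\perp$ define

$$g(y)=\int_{L^\perp}\varphi(y+z)\,dz,\qquad h_a(y)=\int_{L^\perp}\langle a,z\rangle\varphi(y+z)\,dz. \tag{7}$$

**Lemma 4.** There is a nonempty open subset $\Omega$ of $L^\perp$ with the following property. Suppose that $a\in\Omega$, $e\in L$, and $h_a(y)+\langle e,y\rangle g(y)$ is negative on some $[A,B]$ in $L$ with $M\ge0$. Then $0\notin X_K[A',B']$ for some $[A',B']$ of order $n$ such that all entries of $M'$ are positive.

*Proof.* Choose orthonormal coordinates in which $L$ is the $(x_1,x_2)$-plane. Let $h^{(k)}$ be obtained from $\langle e+a,x\rangle\varphi(x)$ by integrating out $x_{k+1},\dots,x_n$. Then $h^{(2)}(y)=h_a(y)+\langle e,y\rangle g(y)$.

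To apply Lemma 3 repeatedly we need

$$\int_0^\infty h^{(k)}(0,\dots,0,t)\,t^{k-1}\,dt<0,\qquad k=3,\dots,n. \tag{8}$$

The left side is a linear form in $a_k,\dots,a_n$ alone, and the coefficient of $a_k$ is positive. So (8) can be satisfied by choosing $a_n,a_{n-1},\dots,a_3$ in turn. Let $\Omega$ be the set of its solutions.

For $a\in\Omega$, Lemma 3 yields $[A',B']$ of order $n$, with $M'\ge0$, on which $\langle e+a,x\rangle\varphi(x)$ is negative. Negativity and nondegeneracy survive small changes of $M'$, so we may make all its entries positive. Now apply (3). □

These lemmas give the answer to Question 1.

**Theorem 2.** For a star body $K$ in $E_n$, $n\ge3$, the following are equivalent.

(a) $0\in\operatorname{int}X_K[A,B]$ for every nondegenerate Q-matrix $[A,B]$.

(b) $0\in X_K[A,B]$ for every nondegenerate $[A,B]$ such that all entries of $M$ are positive.

(c) $K$ is an ellipsoid centered at $0$.

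*Proof.* By 2°, (a) implies (b).

Assume (c). Statement (a) is invariant under nonsingular linear maps, so we may take $K$ to be the unit ball. Then (a) is the result of [3]; here is a short verification. Given a unit vector $d$, choose $C$ with $d\in\operatorname{pos}C$. For $y\perp d$, the set of $t$ with $y+td\in\operatorname{pos}C$ is empty or of the form $[t_0,\infty)$. Since $\varphi(y+td)$ is positive and even in $t$, we have $\int_{t_0}^\infty t\,\varphi(y+td)\,dt>0$. Integrating over $y$ gives $\langle d,m(C)\rangle>0$, and (a) follows.

Assume (b). We first show that $K$ is balanced. If not, choose $L$ containing $m(E_n)$, so that $\int_L yg(y)\,dy=m(E_n)\ne0$. Take $e$ and $[A,B]$ from Lemma 1, and take any $a\in\Omega$. For large $t$, the function $h_a(y)+\langle te,y\rangle g(y)$ is negative on $[A,B]$. Lemma 4 then contradicts (b).

Now let $L$ be arbitrary. Since $K$ is balanced, $\int yg(y)\,dy=0$ and $\int h_a=0$. By (b) and Lemma 4, the hypothesis of Lemma 2 holds for $h_a$ whenever $a\in\Omega$. In view of (2) and (7), its conclusion says that for some $b(a)\in L$,

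$$\langle a-b(a),\,m(D+L^\perp)\rangle=0\qquad\text{for every sector }D\subset L.$$

The open set $\Omega$ contains a basis of $L^\perp$, and the corresponding $n-2$ vectors $a-b(a)$ are linearly independent. Call $D+L^\perp$ a *wedge* with *edge* $L^\perp$. We have proved that

$$\text{the moments of the wedges with any given edge lie in a two-dimensional subspace.} \tag{9}$$

A balanced star body satisfying (9) is an ellipsoid centered at $0$. This is Theorem 4 of the Appendix. □

In particular, for $n\ge3$ the implication (1) is false for the unit ball of every $\ell_p$ norm with $p\neq2$.

## 4. Determination of the matrices in the general case

By Theorem 1, every nondegenerate Q-matrix of order $2$ has the property in Question 2, including those that are not P-matrices. To treat $n\ge3$, we fix $[A,B]$ and study the dual of the problem of choosing $K$.

A *face* is a selection of one of $A_i,B_i$ for each $i$ in some set of indices. A *facet* omits exactly one index, and the hyperplane it spans is a *wall*. A point lying on no wall is *regular*. By nondegeneracy, the span of a face contains no column whose index the face omits. Hence faces with the same span have the same index set.

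The *sign* of $C\in\operatorname{comp}[A,B]$ is the sign of

$$(-1)^{\nu}\det C/\det A,$$

where $\nu$ is the number of columns selected from $B$. This number is the corresponding principal minor of $M$. Two matrices that differ only at index $j$ have the same sign if and only if the wall of their common facet separates $A_j$ from $B_j$. This is the familiar distinction between proper and reflecting facets; see [2, Chapter 6].

Call a face $G$ *coherent* if all complementary matrices containing it have the same sign. Applying 1° in the quotient space $E_n/\operatorname{span}G$ shows that

$$\text{the cones of the matrices containing a coherent face have pairwise disjoint interiors.} \tag{10}$$

Given $d\ne0$, put $H=d^\perp$. We say that $x$ is *above* or *below* according as $\langle d,x\rangle$ is positive or negative.

**Lemma 5.** Suppose $0\in X_K[A,B]$ for every balanced $K$. Then for each $d\ne0$ there are weights $\lambda_C\ge0$, not all zero, and a number $c$ such that $\Phi=\sum_C\lambda_C\mathbf 1_{\operatorname{pos}C}$ satisfies

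$$\Phi\ge c\ \text{ at regular points above},\qquad \Phi\le c\ \text{ at regular points below}. \tag{11}$$

*Proof.* As $f$ ranges over the positive continuous functions on the sphere, the vectors

$$\bigl((\langle d,m(C)\rangle)_C,\ m(E_n)\bigr)$$

form a convex cone. By (3), it is disjoint from the convex cone $(-\infty,0)^{2^n}\times\{0\}$. Separating the two gives $(\lambda,a)\ne0$ with $\lambda\ge0$ and

$$\int_{S^{n-1}}\bigl(\Phi(\theta)\langle d,\theta\rangle-\langle a,\theta\rangle\bigr)f(\theta)\,d\theta\ge0\qquad\text{for all such }f.$$

Thus $\Phi(x)\langle d,x\rangle\ge\langle a,x\rangle$ at every regular point. Letting $x$ approach $H$ shows that $\langle a,\cdot\rangle\le0$ on $H$. So $a=cd$ for some $c$, and (11) follows. If $\lambda$ were zero, (11) would force $c=0$ and hence $a=0$. □

For the next two lemmas, fix $d$, $\lambda$ and $c$ as in Lemma 5. Assume also that $d$ is *generic*, in the sense that $H$ contains no nonzero subspace that is an intersection of walls. Generic vectors are dense, and for them no column of $[A,B]$ lies in $H$.

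Call $C$ *active* if $\lambda_C>0$. Call a face *crossing* if it has a column above and a column below. We record two consequences of genericity. First,

$$\Phi=c\text{ at all regular points near any nonzero }x\in H. \tag{12}$$

Indeed, the intersection of the walls through $x$ (all of $E_n$ if there are none) contains an arbitrarily short vector $v\notin H$. For regular $y$ close enough to $x$, the segment from $y-v$ to $y+v$ meets no wall and has its ends on opposite sides of $H$. Since $\Phi$ is constant on this segment, (11) gives (12).

Second, if $G$ is a crossing face with fewer than $n$ columns, then

$$\text{some }x\in H\cap\operatorname{relint}\operatorname{pos}G\text{ lies only on walls containing }\operatorname{span}G. \tag{13}$$

To see this, put $V=\operatorname{span}G$, which is an intersection of walls. The set $H\cap\operatorname{relint}\operatorname{pos}G$ is nonempty and open in the nonzero subspace $H\cap V$. A wall $\Gamma$ not containing $V$ cannot contain $H\cap V$, since otherwise $\Gamma\cap V=H\cap V$, contrary to genericity. So all such walls can be avoided.

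**Lemma 6.** Let $C$ be active, and suppose that its facet $F$ omitting index $j$ is crossing. Then some active $C'$ has the other column at index $j$, and its facet $F'$ omitting $j$ satisfies

$$\operatorname{span}F'=\operatorname{span}F,\qquad \operatorname{relint}\operatorname{pos}F'\cap\operatorname{relint}\operatorname{pos}F\ne\emptyset.$$

*Proof.* Choose $x$ by (13), so that the only wall through $x$ is $\Gamma=\operatorname{span}F$. Near $x$, each complementary cone coincides with the empty set, with $E_n$, or with a half-space bounded by $\Gamma$. The cone $\operatorname{pos}C$ gives one of these half-spaces. By (12), some active $C'$ gives the other.

Then $x\in\operatorname{relint}\operatorname{pos}F'$ for a facet $F'$ of $C'$ spanning $\Gamma$. This facet must omit $j$, and $\Gamma$ separates $C'_j$ from $C_j$. □

The next proof uses a standard principle from the theory of valuations on polyhedra: a pointed solid cone cannot be cancelled by cones containing lines (see [1]). We verify the form we need along the way.

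**Lemma 7.** Every crossing face of an active matrix is coherent.

*Proof.* Suppose not. Choose an active $C$ and an incoherent crossing face $G$ of $C$, with $G$ as large as possible over all such pairs. Let $G$ omit $k\ge1$ indices, and put $V=\operatorname{span}G$.

Every face of $C$ properly containing $G$ is crossing, hence coherent. Therefore, among the $2^k$ matrices containing $G$,

$$\text{the only one of sign opposite to }C\text{ is the one differing from }C\text{ at all }k\text{ omitted indices.} \tag{14}$$

Choose $x$ by (13). Let $C'$ be any active matrix with $x\in\operatorname{pos}C'$, and let $G'$ be its face with $x\in\operatorname{relint}\operatorname{pos}G'$. The span of $G'$ is $E_n$ or an intersection of walls through $x$, so it contains $V$. Near $x$, the cone $\operatorname{pos}C'$ coincides with

$$T(C')=\operatorname{span}G'+\operatorname{pos}C'.$$

If $\operatorname{span}G'\ne V$, the image of $T(C')$ in $E_n/V$ is invariant under translation along a line.

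Suppose instead that $\operatorname{span}G'=V$. Then $G'$ has the same index set as $G$, and it is crossing because $x\in H$. Substituting $G'$ for $G$ multiplies the signs of all $2^k$ matrices by a common factor. So $G'$ is also incoherent and of maximal size, and (14) holds for $C'$ and $G'$ as well.

- If $k\ge2$, the exceptional selection in (14) is determined by the pattern of signs. Hence $C'$ agrees with $C$ at every omitted index.
- If $k=1$, the two columns with the omitted index lie on the same side of $V$.

In either case $T(C')$ and $T(C)$ have the same image in $E_n/V$, a simplicial cone $S$.

By (12), the sum of $\lambda_{C'}\mathbf 1_{T(C')}$ over all these $C'$ equals $c$ almost everywhere near $x$. By homogeneity, the corresponding identity holds almost everywhere in $E_n/V$. The coefficient of $\mathbf 1_S$ in it is at least $\lambda_C>0$. Consequently

$$\mathbf 1_S=\psi_1+\dots+\psi_r\quad\text{almost everywhere},$$

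where each $\psi_i$ is invariant under translation along some line $\mathbb Rv_i$. The constant term is one such function.

Choose a linear form $\ell$ that is positive on $S\setminus\{0\}$ and nonzero at each $v_i$, and rescale so that $\ell(v_i)=1$. Apply to both sides the product of the commuting operators $\psi\mapsto\psi-\psi(\cdot-v_i)$. The right side becomes zero. The left side remains equal to $1$ on $S\cap\{\ell<1\}$, since every nonzero translate of $S$ that appears lies in $\{\ell\ge1\}$. That set has positive measure, a contradiction. □

We can now answer Question 2.

**Theorem 3.** Let $n\ge3$ and let $[A,B]$ be nondegenerate. Then $0\in X_K[A,B]$ for every balanced star body $K$ if and only if $[A,B]$ is a P-matrix.

*Proof.* For a P-matrix and a balanced $K$, fact 1° gives $\sum_Cm(C)=m(E_n)=0$. So $0\in X_K[A,B]$ by (3).

Conversely, suppose that $0\in X_K[A,B]$ for every balanced $K$ but that $[A,B]$ is not a P-matrix. Taking $K$ to be the ball shows that no closed half-space bounded by a hyperplane through $0$ contains all the columns.

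The signs are not all equal, so some two matrices differing at a single index have opposite signs. Renumbering the indices, or interchanging $A_i$ and $B_i$, affects neither the cones nor coherence. We may therefore assume that $\{A_1,\dots,A_{n-1}\}$ is incoherent. Since $n\ge3$, it follows that

$$\{A_1,A_2\}\text{ is incoherent.} \tag{15}$$

Let $d_0$ be orthogonal to $A_1,\dots,A_{n-1}$ and have negative inner product with both $A_n$ and $B_n$. Some column has positive inner product with $d_0$. After renumbering $1,\dots,n-1$, we may take it to be $B_2$.

Choose a generic $d$ so near $d_0$ that

$$A_n\text{ and }B_n\text{ are below, and }B_2\text{ is above.}$$

We remain free to prescribe the sides on which $A_1$ and $A_2$ lie, and we do so in the two cases below. Take $\lambda$ and $c$ from Lemma 5. Every complementary cone has interior points below, so (11) gives $c>0$. Hence every regular point above belongs to an active cone.

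*Case 1. The columns with index different from $2$ span $E_n$.* Put $A_1$ above and $A_2$ below. By (15) and Lemma 7, no active matrix contains both $A_1$ and $A_2$.

Some active matrix has a column above. If its only such column has index $1$, then it contains $A_2$ and its facet omitting $2$ is crossing, so Lemma 6 produces an active matrix containing $B_2$. In any event, some active matrix has a column above whose index is not $1$. Its facet omitting $1$ is crossing. Using Lemma 6 again if necessary, we obtain an active $C$ with $C_1=A_1$, and therefore $C_2=B_2$.

The facet $F$ of $C$ omitting $2$ contains $A_1$ and $C_n$, so it is crossing. Let $C'$ and $F'$ be given by Lemma 6. Then $C'_2=A_2$, so $C_1'=B_1$ and $F'\ne F$.

Let $G$ be the face consisting of the selections common to $F$ and $F'$. The cones of $F\cup\{B_2\}$ and $F'\cup\{B_2\}$ have a common interior point, so $G\cup\{B_2\}$ is incoherent by (10). For the same reason, $G\cup\{A_2\}$ is incoherent.

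These are faces of the active matrices $C$ and $C'$ respectively. By Lemma 7 neither is crossing. Thus $G$ has no column below and no column above, so $G$ is empty. Then $F$ and $F'$ together comprise all columns with index different from $2$. But they span the same wall, contrary to the hypothesis of this case.

*Case 2. The columns with index different from $2$ lie in a hyperplane $\Gamma$.* Since no closed half-space bounded by $\Gamma$ contains all the columns, $\Gamma$ strictly separates $A_2$ from $B_2$. So exchanging $A_2$ for $B_2$ never changes the sign of a matrix, and (15) shows that $\{A_1,B_2\}$ is incoherent.

This time put $A_1$ below. By Lemma 7, no active matrix contains both $A_1$ and $B_2$.

A regular point close to $B_2$ is above, so it lies in an active cone $\operatorname{pos}C$. It is strictly on the same side of $\Gamma$ as $B_2$. Hence $C_2=B_2$, and therefore $C_1=B_1$.

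The facet $F$ of $C$ omitting $1$ contains $B_2$ and $C_n$, so it is crossing. Lemma 6 gives an active $C'$ with $C_1'=A_1$ whose cone meets $\operatorname{relint}\operatorname{pos}F$. That set lies strictly on the same side of $\Gamma$ as $B_2$, so $C'_2=B_2$. This is a contradiction. □

The balanced body that exposes a given non-P-matrix is obtained here by separation, and nothing in the argument makes it convex. We do not know whether Theorem 3 remains true when only convex bodies are allowed.

## Appendix: Bodies with coplanar wedge moments

It remains to supply the last step in the proof of Theorem 2. We use two published results.

3° (Kakutani [7].) Suppose a real normed space has dimension at least $3$, and every two-dimensional subspace is the range of a linear projection of norm $1$. Then the norm comes from an inner product.

4° (See Groemer [6, Section 3.4].) Let $\psi$ be continuous on a sphere of dimension at least $1$. If $\psi$ is odd and has integral zero over every hemisphere, then $\psi=0$. If $\psi$ is even and $\int|\langle u,\theta\rangle|\psi(\theta)\,d\theta=0$ for every $u$, then $\psi=0$.

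**Theorem 4.** A balanced star body in $E_n$, $n\ge3$, that satisfies (9) is an ellipsoid centered at $0$.

*Proof.* Write $t_+=\max(t,0)$. Because $K$ is balanced,

$$p(u):=\int_K\langle u,x\rangle_+\,dx=\frac12\int_{S^{n-1}}|\langle u,\theta\rangle|f(\theta)\,d\theta, \tag{16}$$

and this is a norm. Up to a factor, it is the support function of the centroid body studied by Petty [11]. Its gradient at $u\ne0$ is $m(W_u)$, where $W_u=\{x:\langle u,x\rangle\ge0\}$.

Let $L$ be a two-dimensional subspace. By (9), some subspace $N$ of dimension $n-2$ is orthogonal to the moments of all wedges with edge $L^\perp$. For nonzero $u\in L$, the half-space $W_u$ is such a wedge. Hence for $v\in N$,

$$p(u+v)\ge\langle u+v,m(W_u)\rangle=p(u)>0.$$

It follows that $L\cap N=\{0\}$ and that the projection onto $L$ along $N$ has norm $1$. By 3°, $p$ comes from an inner product.

Replacing $K$ by $TK$, with $T$ nonsingular, preserves the hypotheses and replaces $p(u)$ by $|\det T|\,p(T^{\mathsf T}u)$. So we may assume that $p(u)=\kappa\|u\|$ for a constant $\kappa>0$. Then $m(W_u)=\kappa u/\|u\|$. Consequently, for the edge $L^\perp$, the two-dimensional subspace in (9) is $L$ itself.

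We next show that $f$ is even. Let $U$ be a hyperplane through $0$, let $v\in U$ be a unit vector, and let $L=U^\perp+\mathbb Rv$. Take a sector $D\subset L$ of small angle $\alpha$ adjacent to $v$. As $\alpha\to0$, the vector $m(D+L^\perp)/\alpha$ tends to

$$\int_Ux\,\langle v,x\rangle_+\varphi(x)\,dx=\int_{S^{n-1}\cap U}\theta\,\langle v,\theta\rangle_+f(\theta)\,d\theta.$$

The limit lies in $L\cap U=\mathbb Rv$. It is also the gradient at $v$ of the function

$$R(v)=\frac12\int_{S^{n-1}\cap U}\langle v,\theta\rangle_+^2f(\theta)\,d\theta,\qquad v\in U.$$

Since $n\ge3$, the sphere $S^{n-1}\cap U$ is connected, so $R$ is constant on it. By homogeneity $R$ is a multiple of $\|v\|^2$, and its Laplacian in $U$ is constant.

Differentiating under the integral sign, we find that this Laplacian at $v\ne0$ is the integral of $f$ over the hemisphere $\{\theta\in S^{n-1}\cap U:\langle v,\theta\rangle>0\}$. Comparing $v$ with $-v$ and using the first part of 4°, we see that the odd part of $f$ vanishes on $S^{n-1}\cap U$. As $U$ was arbitrary, $f$ is even.

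Finally, (16) and $p(u)=\kappa\|u\|$ show that the second part of 4° applies to $f$ minus a suitable constant. So $f$ is constant, and the normalized body is a ball centered at $0$. □
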